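# On the Degree Hierarchy of Polynomial Index Coding over the Fields with Characteristic $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear codes are insufficient for index coding, and a known witness in characteristic three has a cubic encoder. This paper determines which increases in the degree of the encoder can turn an unbounded rate into a bounded one. Messages are vectors of any length over $\mathbb F_p$, decoders are arbitrary, and the average error probability vanishes. When encoders take values in finite abelian $p$-groups, with degree measured by finite differences, the step from degree $d-1$ to degree $d\ge2$ has this power if and only if $d\equiv1\pmod{p-1}$. For ordinary polynomial encoders, the first such degree is exactly $p$. A code of degree $d<p$ and rate $R$ forces the linear broadcast rate to be at most $(26d^dR)^{3^{d-1}}$. In contrast, some instances with zero-error codes of degree $p$ and rate 6 have arbitrarily large linear broadcast rate over every field. Finally, no fixed degree suffices for all instances. For each $\varepsilon>0$ and infinitely many $m$, there is an instance with $m$ users and broadcast rate at most $m^\varepsilon$ on which encoders of degree up to $c_\varepsilon\log m$ need rate at least $m^{1-\varepsilon}$, in every characteristic.

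**Index Terms**—Index coding, nonlinear code, polynomial code, field characteristic, insufficiency of polynomial coding.

## I. Introduction

In the index coding problem [1], [2], a server broadcasts to $m$ users, each of whom wants one message and already holds some of the others. The goal is to make the broadcast as short as possible. The problem is closely tied to network coding and to matroid representation [3]. All instances in this paper are unicast and have messages of equal length.

Dougherty, Freiling and Zeger [4] showed that linear network codes are not always optimal, and this carries over to index coding [3]. Lubetzky and Stav [5] obtained a gap of $m^{1-\varepsilon}$ against scalar linear codes. Blasiak, Kleinberg and Lubetzky [6] obtained a gap of a small power of $m$ against vector linear codes over all fields. The dependence of the linear rate on the characteristic has been extended to all finite and cofinite sets of primes [7]. Codes that are linear over rings do not improve on the best field [8].

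The starting point of this paper is the work of Sharififar, Sadeghi and Aboutorab [9]. They gave an instance of size 58 that has no optimal linear code in characteristic three, but has an optimal code over $\mathbb F_3$ with a cubic encoder. Their example raises three questions. Is it a coincidence that the degree equals the characteristic? How much can an encoder of such low degree gain? Does some fixed degree suffice for index coding?

Polynomial schemes have been studied in secret sharing [10], [11]. We do not know of earlier answers to these questions for index codes with unrestricted block length and unrestricted decoders.

This paper answers all three. Besides ordinary, or *classical*, polynomial encoders, we allow the nonclassical polynomials of Tao and Ziegler [12], which take values in abelian $p$-groups. In this larger class, the degrees that bring an unbounded gain can be listed completely. Rates are defined with vanishing average error. The lower bounds therefore also hold for zero error, and the codes in our separating examples make no errors.

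### A. Summary of Contributions

1. In Section IV, we show that when $d\not\equiv1\pmod{p-1}$, a code of degree $d$ and rate $R$ can be replaced by one of degree $d-1$ and rate $O_d(R^3)$. The construction uses differences in random directions, an idea of Bogdanov and Viola [13].
2. In Section V, we show that no such replacement exists when $d\equiv1\pmod{p-1}$ and nonclassical encoders are allowed. For $d=p$, classical encoders already show this.
   - First, we define an instance from submodules over $\mathbb Z/p^{k+1}$ and prove that its linear rate is unbounded. The proof combines coarse differentiation, in the spirit of [14], with the von Staudt construction (see [15]).
   - Then, we give a code of constant rate for its $k$-th lexicographic power.
   - Finally, we prove that lexicographic products turn lower bounds for linear codes into lower bounds for polynomial codes. This uses the polynomial Freiman–Ruzsa theorem [16], [17] in a polarization step; compare [18].
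3. In Section VI, we prove a nearly maximal gap against encoders of degree up to a small multiple of $\log m$. The instances are the Frankl–Wilson graphs [19], also used in [20], and the argument extends the rank product inequality of [5] to polynomial encoders.

The paper is organized as in Table I.

**Table I. Organization of the paper**

| Section | Content |
|---|---|
| II | Model, degree, and entropy tools |
| III | Theorems 1–3, deduced from Propositions 3–7 |
| IV | Reduction of the degree (Proposition 3) |
| V | Instance $\mathcal K$ and its powers (Propositions 4–6) |
| VI | Instance $\mathcal J$ (Proposition 7) |
| Appendices | Proofs of Proposition 1 and Lemmas 1–2 |

## II. System Model and Background

### A. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb Z_q=\mathbb Z/q\mathbb Z$ and $\binom n{\le e}=\sum_{j\le e}\binom nj$. Angle brackets denote spans, and $p,\ell$ denote primes. For a code over $\mathbb F_p$, entropies are in base $p$. For subspaces $U,U'$, put
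$$\delta(U,U')=\dim(U+U')-\dim U'.$$
This satisfies the triangle inequality, and it is symmetric when $\dim U=\dim U'$.

### B. System Model

An instance $\mathcal I$ of size $m$ has messages $x_1,\dots,x_m$. User $i$ wants $x_i$ and knows $x_{A_i}=(x_j)_{j\in A_i}$, where $A_i\subseteq[m]\setminus\{i\}$. Its interfering message set is $B_i=[m]\setminus(A_i\cup\{i\})$. We write $X=(X_1,\dots,X_m)$ for independent uniform messages.

The broadcast rate $\beta(\mathcal I)$ is the infimum of broadcast length divided by message length over all zero-error codes. It does not depend on the alphabet.

### C. Linear Index Code

A $(t,r)$ linear code has a matrix $\boldsymbol H$ with $r$ rows and with $t$ columns for each user. Let $\boldsymbol H^L$ consist of the columns of the users in $L$. The decoding condition is
$$\delta\big(\mathrm{col}\,\boldsymbol H^{\{i\}},\ \mathrm{col}\,\boldsymbol H^{B_i}\big)=t\qquad\text{for all }i.\tag{1}$$
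The infimum of $r/t$ over linear codes in characteristic $p$ is $\lambda_p(\mathcal I)$.

### D. Polynomial Index Code

**Definition 1 (Degree).** Let $G$ be a finite abelian $p$-group and $\phi:\mathbb F_p^N\to G$. Put $\Delta_h\phi(x)=\phi(x+h)-\phi(x)$. The map $\phi$ has *degree at most $d$* if $\Delta_{h_1}\cdots\Delta_{h_{d+1}}\phi=0$ for all $h_1,\dots,h_{d+1}$. It is *classical* if $G=\mathbb F_p^r$.

A classical map has degree at most $d$ exactly when its coordinates are polynomials of total degree at most $d$. Affine substitutions do not raise the degree.

If $\phi$ has degree at most $d$, then $\Delta_{h_1}\cdots\Delta_{h_d}\phi$ is constant in $x$ and additive in each $h_j$. Hence, for every integer $b$ and every vector $z$,
$$x\mapsto\phi(bx+z)-b^d\phi(x)\quad\text{has degree at most }d-1.\tag{2}$$

**Definition 2 ($\beta_{p,d}(\mathcal I)$).** A $(t,r)$ code over $\mathbb F_p$ has messages in $\mathbb F_p^t$, an encoder $\phi:\mathbb F_p^{mt}\to G$ with $|G|=p^r$, and arbitrary decoders. Its length is $r$, its rate is $r/t$, and its degree is that of $\phi$. The number $\beta_{p,d}(\mathcal I)$ is the infimum of all $R$ such that codes of degree at most $d$ and rate at most $R$ achieve arbitrarily small average error probability. Restricting to classical encoders defines $\beta^{\rm cl}_{p,d}(\mathcal I)\ge\beta_{p,d}(\mathcal I)$.

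A polynomial code over $\mathbb F_{p^s}$ is a classical code over $\mathbb F_p$ with the same rate and no larger degree. Thus prime fields cover all finite fields.

**Definition 3 (Seeded Encoder and Signal).** A *seeded encoder* is a family $\phi_\omega:\mathbb F_p^{mt}\to G$, where $\omega$ is uniform on a finite set and independent of $X$. The *signal* of user $i$ is $I(X_i;\phi_\omega(X)\mid X_{A_i},\omega)$. The signal $\sigma$ of the encoder is the minimum over all users. Note that $\sigma\le r$.

**Proposition 1.** *The number $\beta_{p,d}(\mathcal I)$ is the infimum of $r/\sigma$ over encoders of degree at most $d$, whether or not seeds are allowed. The same holds within the classical class. Moreover, $\beta_{p,1}(\mathcal I)=\lambda_p(\mathcal I)$.*

*Proof.* See Appendix A. ∎

### E. Overview of the Ruzsa Distance

For random vectors $Y,Z$ in $\mathbb F_p^N$, take independent copies and put
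$$\mathrm{dist}[Y;Z]=H(Y-Z)-\tfrac12H(Y)-\tfrac12H(Z).$$
This is symmetric and satisfies the triangle inequality. For every linear map $\pi$, we have [16]
$$|H(\pi Y)-H(\pi Z)|\le2\,\mathrm{dist}[\pi Y;\pi Z]\le2\,\mathrm{dist}[Y;Z].\tag{3}$$

**Proposition 2 (Gowers, Green, Manners and Tao [16], [17]).** *For each prime $p$ there is a constant $C_p$ such that, for every $N$ and every random vector $Z$ in $\mathbb F_p^N$, some $U$ uniform on a subspace satisfies $\mathrm{dist}[Z;U]\le C_p\,\mathrm{dist}[Z;Z]$.*

## III. Main Results

**Definition 4 (Connections of Instances).** The *lexicographic product* $\mathcal I\bullet\mathcal K$ [6] has a user $(i,j)$ for each user $i$ of $\mathcal I$ and each user $j$ of $\mathcal K$. User $(i,j)$ knows message $(i',j')$ if $i'\in A_i$, or if $i'=i$ and $j'\in A_j$. We put $\mathcal K^{\bullet1}=\mathcal K$ and $\mathcal K^{\bullet k}=\mathcal K^{\bullet(k-1)}\bullet\mathcal K$. The *no-way connection* [9] of two instances is their disjoint union, with no side information between the parts.

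**Definition 5 (Essential Degree).** A degree $d\ge2$ is *essential* in characteristic $p$ if, along some sequence of instances, $\beta_{p,d}$ is bounded and $\beta_{p,d-1}\to\infty$. It is *classically essential* if the same holds for $\beta^{\rm cl}$.

**Theorem 1.** *A degree $d\ge2$ is essential in characteristic $p$ if and only if $d\equiv1\pmod{p-1}$. More precisely:*

*(i) If $d\not\equiv1\pmod{p-1}$, every instance satisfies*
$$\beta_{p,d-1}(\mathcal I)\le(26d^d)^2\,\beta_{p,d}(\mathcal I)^3,\tag{4}$$
*and the same inequality holds for $\beta^{\rm cl}$.*

*(ii) For each $k\ge1$, there is a sequence of instances with zero-error codes over $\mathbb F_p$ of rate $(k+1)3^k$ and degree at most $1+k(p-1)$, along which $\beta_{\ell,k(\ell-1)}\to\infty$ for every prime $\ell$, including $\ell=p$. These instances also have zero-error classical codes over $\mathbb F_p$ of the same rate and of degree at most $p^k$.*

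*Proof.* Part (i) follows from Propositions 1 and 3.

For (ii), take the instances $\mathcal K_L^{\bullet k}$, $L=1,2,\dots$, of Section V, with $q=p^{k+1}$. Proposition 5 supplies the codes. Proposition 4 gives $\lambda_\ell(\mathcal K_L)\to\infty$. We prove by induction on $j$ that $\beta_{\ell,j(\ell-1)}(\mathcal K_L^{\bullet j})\to\infty$.

Suppose that this quantity is bounded along a subsequence. Applying (i) a total of $\ell-2$ times shows that $\beta_{\ell,1+(j-1)(\ell-1)}(\mathcal K_L^{\bullet j})$ is bounded there too. If $j=1$, this contradicts $\lambda_\ell(\mathcal K_L)\to\infty$. If $j>1$, Proposition 6 shows that the smaller of $\lambda_\ell(\mathcal K_L)$ and $\beta_{\ell,(j-1)(\ell-1)}(\mathcal K_L^{\bullet(j-1)})$ is bounded there. Both tend to infinity, a contradiction. ∎

**Theorem 2.** *The least classically essential degree in characteristic $p$ is $p$. More precisely:*

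*(i) If $1\le d<p$, every instance satisfies $\lambda_p(\mathcal I)\le\big(26d^d\,\beta_{p,d}(\mathcal I)\big)^{3^{d-1}}$.*

*(ii) There are instances of arbitrarily large size $m$ with a zero-error classical code over $\mathbb F_p$ of degree at most $p$ and rate 6, on which every linear code over every field has rate at least $c_p\log\log m$, where $c_p>0$.*

*(iii) For each $k\ge1$, some degree between $1+k(p-1)$ and $p^k$, inclusive, is classically essential.*

*Proof.* For (i), let $\kappa=26d^d$. By (4), $\kappa\beta_{p,e-1}\le(\kappa\beta_{p,e})^3$ for $2\le e\le d$. Iterate, and use $\beta_{p,1}=\lambda_p$.

Part (ii) is Propositions 4 and 5 with $k=1$.

For (iii), take the instances of Theorem 1(ii), and the least $d$ for which $\beta^{\rm cl}_{p,d}$ is bounded along a subsequence. ∎

**Theorem 3.** *For each $\varepsilon>0$, there are $c>0$ and instances $\mathcal I$ of arbitrarily large size $m$ such that $\beta(\mathcal I)\le m^\varepsilon$, while $\beta_{p,d}(\mathcal I)\ge m^{1-\varepsilon}$ for every prime $p$ and every $d\le c\log_2m$.*

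*Proof.* Let $h_2$ be the binary entropy function. Choose an integer $\kappa\ge2$ with $h_2(1/(2\kappa))<\varepsilon$, and put $c=1/(2\kappa^2)$. Let $\ell<\ell'$ be consecutive primes, and let $\mathcal I$ be the no-way connection of the instances $\mathcal J_{\ell,\kappa}$ and $\mathcal J_{\ell',\kappa}$ of Section VI.

As $\ell\to\infty$, we have $\ell'/\ell\to1$. So $\log_2m=(2+o(1))\kappa\ell$, and each part has $m^{1-o(1)}$ users.

Encode the two parts separately. Proposition 7 and the bound $\binom n{\le\alpha n}\le2^{h_2(\alpha)n}$ for $\alpha\le1/2$ give
$$\beta(\mathcal I)\le m^{h_2(1/(2\kappa))+o(1)}.$$

Any prime $p$ differs from $\ell$ or from $\ell'$. An encoder for $\mathcal I$ is a seeded encoder for the corresponding part, with the other messages as the seed, and its signal does not decrease. Propositions 1 and 7 then give, uniformly in $p$,
$$\beta_{p,d}(\mathcal I)\ge m^{1-h_2(c\kappa)-o(1)}.$$
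Since $c\kappa=1/(2\kappa)$, the theorem follows. ∎

## IV. Reduction of the Degree

The new encoder will let each user observe its message through repeated additive noise. We first need a bound on how much one more such observation can reveal.

Fix jointly distributed $(Z,W)$, with $Z$ in a finite abelian group $\Gamma$. For a $\Gamma$-valued random variable $U$, taken independent of $(Z,W)$, define
$$\|U\|=H(Z+U\mid W)-H(Z\mid W)=I(U;Z+U,W).$$
This depends only on the law of $U$.

**Lemma 1.** *For possibly dependent $\Gamma$-valued $U,V$, and every integer $j\ge1$,*
$$\|U-V\|\le\|U\|+j\|V\|+\frac{\log|\Gamma|-H(V)}{j}.$$

*Proof.* See Appendix B. ∎

**Proposition 3.** *Let $d\ge2$ and $d\not\equiv1\pmod{p-1}$. Suppose an instance has an encoder $\phi$ of degree at most $d$ with $r/\sigma=R$. Then it has a seeded encoder of degree at most $d-1$ whose ratio of length to signal is at most $(26d^d)^2R^3$. The new encoder is classical if $\phi$ is.*

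*Proof.* Choose an integer $c$ with $2\le c\le d$ and $c^d\not\equiv c\pmod p$. If $d<p$, it exists because $z^d-z$ cannot vanish at all of $0,1,\dots,d$. If $d\ge p$, take a primitive root modulo $p$.

*The encoder.* Put $j=\lceil12d^dR\rceil$. The seed consists of independent uniform vectors $D_{k,b}\in\mathbb F_p^{mt}$, for $k\in[j^2]$ and $b\in\{1,c\}$. The server sends all the values
$$\psi_{k,b}(x)=\phi(bx+D_{k,b})-b^d\phi(x).$$
By (2), the degree is at most $d-1$. The length is $2j^2r$. We show that the signal is at least $\sigma/2$, which gives a ratio of at most $4j^2R\le(26d^d)^2R^3$.

*The observations.* Suppose that user $i$ has signal less than $\sigma/2$. The vectors $X^{k,b}=bX+D_{k,b}$ are independent, uniform, and independent of $X$. In $\Gamma=G\times\mathbb F_p^t$, define
$$Z_{k,b}=\big(\phi(X^{k,b}),X_i^{k,b}\big),\qquad\Theta_b=-\big(b^d\phi(X),\,bX_i\big).$$
Put $W_{k,b}=X^{k,b}_{A_i}$, and define $\|\cdot\|$ by the common law of $(Z_{k,b},W_{k,b})$.

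User $i$ can compute $W_{k,b}$, and also
$$Z_{k,b}+\Theta_b=\big(\psi_{k,b}(X),(D_{k,b})_i\big).$$
Call these data, for both values of $b$, *round $k$*.

All the rounds together carry less than $\sigma/2\le r$ information about $X_i$. They therefore carry at most $2r$ about $\Theta_1$. By the chain rule, some round carries at most $2r/j^2$ about $\Theta_1$, given the collection $O$ of earlier rounds. The variable $\Theta_c$ is a function of $\Theta_1$, and the noise in that round is independent of $(X,O)$. Hence
$$\mathbb E_o\big\|(\Theta_b\mid O=o)\big\|\le2r/j^2\qquad\text{for }b\in\{1,c\}.\tag{5}$$
We also have
$$\log|\Gamma|-H(\Theta_1\mid O)\le r+t-H(X_i\mid O)\le2r.\tag{6}$$

*Cancelling the encoder.* The first coordinate drops out of the combination
$$\Theta_c-c^d\Theta_1=\big(0,(c^d-c)X_i\big).$$
Condition on $O=o$, and apply Lemma 1 a total of $c^d$ times with $V=\Theta_1$. Averaging over $o$ and using (5) and (6) gives
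$$\mathbb E_o\big\|(\Theta_c-c^d\Theta_1\mid O=o)\big\|\le\frac{2r}{j^2}+c^d\,\frac{4r}{j}\le\frac{6d^dr}{j}\le\frac\sigma2.\tag{7}$$

On the other hand, for any $Y\in\mathbb F_p^t$ independent of $X$,
$$\|(0,Y)\|=H(X_i+Y\mid\phi(X),X_{A_i})-H(X_i\mid\phi(X),X_{A_i})\ge H(Y)-(t-\sigma).$$
Since $c^d-c$ is invertible modulo $p$, (7) yields $H(X_i\mid O)\le t-\sigma/2$. This contradicts the assumption on user $i$. ∎

**Remark 1.** A zero-error classical quadratic code in odd characteristic can be made linear with no loss. If $\boldsymbol H$ is the linear part of $\phi$, then $\phi(h/2)-\phi(-h/2)=\boldsymbol Hh$. So $\boldsymbol Hh\ne0$ whenever $h_{A_i}=0$ and $h_i\ne0$, which is (1). This midpoint argument is familiar from the quadratic case of the Jacobian conjecture [21]. It shows that the cubic code of [9] has the least possible degree.

## V. Index Coding Instance $\mathcal K$

### A. The Instance and Its Linear Broadcast Rate

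Fix $q=p^{k+1}$ with $k\ge1$, and let $n=2\cdot3^L$.

**Definition 6 (Exchange and Shear Pairs).** Let $e_1,\dots,e_{3n}$ be any basis of $\mathbb Z_q^{3n}$. Let $n\le\rho\le2n$ and $0\le s\le n$, and put $T=\langle e_1,\dots,e_\rho\rangle$. Form $S$ by replacing each generator $e_a$ with $a\le s$ in one of two ways:

- Replacing it by $e_{\rho+a}$ gives an *exchange pair* $(S,T)$ of rank $\rho$ and size $s$.
- Replacing it by $e_a+pe_{\rho+a}$ gives a *shear pair* $(S,T)$ of rank $\rho$ and size $s$.

**Definition 7 (Index Coding Instance $\mathcal K_L$).** The users are the shear pairs of size $n$, of all ranks from $n$ to $2n$. The interfering message sets are
$$B_{(S,T)}=\{(S',T'):S'\subseteq T\}.$$

The next lemma says that a vector space which nearly reproduces the distances of the projective plane over $\mathbb Z_q$ cannot detect a shear by $p$.

**Lemma 2.** *Let $U_E$ be subspaces of equal finite dimension in a vector space over any field, indexed by the free direct summands $E$ of $\mathbb Z_q^3$. Let $w,\eta\ge0$. Suppose that*
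$$\big|\delta(U_E,U_{E'})-w\,|J\triangle J'|\big|\le\eta$$
*whenever $E,E'$ are spanned by subsets $J,J'$ of one basis. Then, for the standard basis,*
$$\delta\big(U_{\langle e_1+pe_2\rangle},U_{\langle e_1\rangle}\big)\le C\eta,$$
*where $C$ depends only on $q$.*

*Proof.* See Appendix C. ∎

**Proposition 4.** *Every linear code for $\mathcal K_L$, over any field, has rate at least $cL\ge c'\log\log m$. Here $m$ is the size of $\mathcal K_L$, and $c,c'>0$ depend only on $q$.*

*Proof.* Consider a $(t,r)$ linear code.

*Symmetrization.* For a submodule $E$, let $V_0(E)$ be the span of the columns of all users $(S,T)$ with $S\subseteq E$. Put
$$V(E)=\bigoplus_{g\in\mathrm{GL}_{3n}(\mathbb Z_q)}V_0(gE).$$
Multiply $r$ and $t$ by the order of this group, which preserves the rate. The map $V$ is monotone, and $\dim V(E)\le r$. By (1), every user satisfies $\delta(V(S),V(T))\ge t$. The numbers $\dim V(E)$ and $\delta(V(E),V(E'))$ are invariant under the group.

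*Choice of rank.* Let $f(\rho)=\dim V(E)$ for a free summand $E$ of rank $\rho$. Fix $\rho$ with $n\le\rho<2n$ and $f(\rho+1)-f(\rho)\le r/n$.

Let $\xi(s)$ and $\tau(s)$ be the values of $\delta(V(S),V(T))$ on exchange pairs and shear pairs, respectively, of rank $\rho$ and size $s$. Replacing generators in two batches shows that both functions are subadditive. For an exchange pair of size one, $S+T$ is a free summand of rank $\rho+1$. Hence
$$\xi(1)\le r/n,\qquad\tau(n)\ge t.\tag{8}$$

*One scale.* Let $s\in\{1,3,\dots,3^{L-1}\}$. Since $3s\le n\le\rho\le2n$, the module $\mathbb Z_q^{3n}$ has a direct summand $S_0\oplus(\mathbb Z_q^3\oplus\mathbb Z_q^3)^s$ with $S_0$ free of rank $\rho-3s$. For a free summand $E$ of $\mathbb Z_q^3$, put
$$\Pi(E)=S_0\oplus(E\oplus E^\perp)^s,\qquad U_E=V(\Pi(E)),$$
where $E^\perp$ is the annihilator under the dot product.

Suppose $E,E'$ are spanned by subsets $J,J'$ of one basis. Their annihilators are spanned by the complementary subsets of the dual basis. So $(\Pi(E),\Pi(E'))$ is an exchange pair of rank $\rho$ and size $s|J\triangle J'|$.

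Put $w=\xi(s)$ and $\eta=3\xi(s)-\xi(3s)$. Subadditivity gives $jw-\eta\le\xi(js)\le jw$ for $0\le j\le3$, so Lemma 2 applies.

Since $\langle e_1+pe_2\rangle^\perp=\langle e_2-pe_1,e_3\rangle$, the modules $\Pi(\langle e_1+pe_2\rangle)$ and $\Pi(\langle e_1\rangle)$ form a shear pair of size $2s$. Thus $\tau(2s)\le C\eta$, and
$$t\le\tau(n)\le\frac n{2s}\,\tau(2s)\le\frac{3Cn}2\left(\frac{\xi(s)}s-\frac{\xi(3s)}{3s}\right).$$

*All scales.* Sum over the $L$ values of $s$. The right side telescopes, and (8) gives $Lt\le3Cr/2$. Finally, $m\le(n+1)q^{9n^2}$, so $\log\log m=O_q(L)$. ∎

### B. A Nonlinear Code of Constant Rate for $\mathcal K_L^{\bullet k}$

**Proposition 5.** *For $q=p^{k+1}$, the instance $\mathcal K_L^{\bullet k}$ has a zero-error code over $\mathbb F_p$ of rate $(k+1)3^k$ and degree at most $1+k(p-1)$. Writing its output in base $p$ gives a classical code of the same rate and of degree at most $p^k$.*

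*Proof.* For each user $i$ of $\mathcal K_L$, fix a basis as in Definition 6. Let $P_i$ have the columns $e_a+pe_{\rho+a}$, $a\in[n]$. Let $Q_i$ have as rows the coordinate functionals of $e_{\rho+1},\dots,e_{\rho+n}$. Then
$$Q_iP_i=p\boldsymbol I_n,\qquad Q_iP_j=0\quad\text{for }j\in B_i.$$

For a user $\mathbf i=(i_1,\dots,i_k)$ of the power, put $P_{\mathbf i}=\bigotimes_\nu P_{i_\nu}$ and $Q_{\mathbf i}=\bigotimes_\nu Q_{i_\nu}$. If $\mathbf j$ interferes with $\mathbf i$, then $j_\nu\in B_{i_\nu}$ at the first position where they differ. Hence $Q_{\mathbf i}P_{\mathbf j}=0$.

Take messages in $\mathbb F_p^{n^k}$, and let $\tilde x$ be the lift of $x$ with entries in $\{0,\dots,p-1\}$. The server sends
$$\phi(x)=\sum_{\mathbf i}P_{\mathbf i}\tilde x_{\mathbf i}\in\mathbb Z_q^{(3n)^k}.$$
User $\mathbf i$ subtracts the terms it knows and applies $Q_{\mathbf i}$. The result is $p^k\tilde x_{\mathbf i}$ modulo $p^{k+1}$, which determines $x_{\mathbf i}$. The rate is $(k+1)3^k$.

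To bound the degree, it suffices to consider the lift $\mathbb F_p\to\mathbb Z_q$ of one symbol. Write $\Delta=\Delta_1$. Every $\Delta_h$ is a multiple of $\Delta$ in $\mathbb Z[\Delta]$. The identity $(1+\Delta)^p=1$ gives $\Delta^p\in p\Delta\,\mathbb Z[\Delta]$, and therefore
$$\Delta^{2+k(p-1)}\in p^k\Delta^2\,\mathbb Z[\Delta].$$
The second difference of the lift is divisible by $p$, so this operator annihilates the lift.

For the classical code, write an output coordinate as the residue of an integer $y=\sum_\nu c_\nu\tilde x_\nu$ with $c_\nu\ge0$, summed over message symbols. By Lucas' theorem, digit $j$ of $y$ is $\binom y{p^j}$ modulo $p$. Regard $c_\nu\tilde x_\nu$ as $c_\nu$ separate summands. Vandermonde's identity then writes $\binom y{p^j}$ as a sum of products of factors $\binom{\tilde x_\nu}a$, whose lower indices add up to $p^j$. Such a factor is zero if $a\ge p$, and is a polynomial of degree $a$ over $\mathbb F_p$ otherwise. So digits $0,\dots,k$ have degree at most $p^k$. ∎

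### C. From Linear Lower Bounds to Polynomial Lower Bounds

**Proposition 6.** *For each prime $\ell$ there is a constant $C'_\ell$ with the following property. For any instances $\mathcal I,\mathcal K$, any $d\ge2$, and any $R>\beta_{\ell,d}(\mathcal I\bullet\mathcal K)$,*
$$\beta_{\ell,d-1}(\mathcal I)\le2^{C'_\ell R}\qquad\text{or}\qquad\lambda_\ell(\mathcal K)\le6R.$$

*Proof.* Take an encoder $\phi$ for $\mathcal I\bullet\mathcal K$ of degree at most $d$, with $r/\sigma\le R$. With $C_\ell$ as in Proposition 2, put $M=\lceil16(2C_\ell+1)R\rceil$ and $K=2^M$. For independent uniform $D_1,\dots,D_K$, let
$$\psi(x)=\big(\phi(x+D_k)-\phi(x)\big)_{k\in[K]}.$$
Regard $\psi$ as a seeded encoder for $\mathcal I$, whose $i$-th message is the whole block $X_i=(X_{i,j})_j$. It has length $Kr$ and degree at most $d-1$. If its signal is at least $r$, then $\beta_{\ell,d-1}(\mathcal I)\le K$, and the first alternative holds.

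Otherwise, fix a user $i$ of $\mathcal I$ whose signal is less than $r$. Write $Z=X_i\in\mathbb F_\ell^N$, so that $Z$ is a full message tuple for $\mathcal K$.

*Repeated observations saturate.* The vectors $X^k=X+D_k$ are independent, uniform, and independent of $Z$. Define
$$O_k=\big(\phi(X^k),\ X^k_{A_i},\ X_i^k-Z\big),\qquad g(s)=H(Z\mid O_1,\dots,O_s).$$
All the $O_k$ are determined by $\psi(X)$, the seed, $X_{A_i}$, and the single value $\phi(X)$. Therefore $N-2r\le g(K)\le g(1)\le N$. Some $s\in\{1,2,4,\dots,K/2\}$ then satisfies
$$g(s)-g(2s)\le\eta:=2r/M.$$

*The posterior is close to a subspace.* Let $O=(O_1,\dots,O_s)$, and let $(Z',O')$ be an independent copy of $(Z,O)$. Adding $Z'-Z$ to the last entry of each $O'_k$ turns $O'$ into $s$ further observations of $Z$. The difference $Z'-Z$ is independent of $Z$ and all these $2s$ observations, taken jointly. Hence $H(Z\mid Z-Z',O,O')=g(2s)$, and so
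$$H(Z-Z'\mid O,O')=2g(s)-g(2s).$$
Writing $Z_o$ for $(Z\mid O=o)$, this says that
$$\mathbb E_{o,o'}\,\mathrm{dist}[Z_o;Z_{o'}]=g(s)-g(2s)\le\eta.$$

Fix $o'$ with $\mathbb E_o\,\mathrm{dist}[Z_o;Z_{o'}]\le\eta$. The triangle inequality gives $\mathrm{dist}[Z_{o'};Z_{o'}]\le2\eta$. By Proposition 2, there is $U$ uniform on a subspace $V\subseteq\mathbb F_\ell^N$ with
$$\mathbb E_o\,\mathrm{dist}[Z_o;U]\le(2C_\ell+1)\eta\le\sigma/8.$$
By (3), every linear map $\pi$ satisfies
$$|H(\pi Z\mid O)-H(\pi U)|\le\sigma/4.\tag{9}$$

*The linear code.* Use the quotient map $\mathbb F_\ell^N\to\mathbb F_\ell^N/V$ as an encoder for $\mathcal K$. By (9), its length is at most $2r+\sigma/4\le3r$. For a user $j$ of $\mathcal K$, two applications of (9) give
$$H(Z_j\mid Z\bmod V,\ Z_{A_j})=H(U_j\mid U_{A_j})\le H(Z_j\mid Z_{A_j},O)+\sigma/2.$$

The data $O_1$ and $Z_{A_j}$ determine $\phi(X^1)$, the side information of user $(i,j)$ about $X^1$, and $X^1_{i,j}-Z_j$. So $H(Z_j\mid Z_{A_j},O)\le t-\sigma$. The quotient encoder thus has signal at least $\sigma/2$, and Proposition 1 gives $\lambda_\ell(\mathcal K)\le6R$. ∎

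## VI. Index Coding Instance $\mathcal J$

**Definition 8 (Index Coding Instance $\mathcal J_{\ell,\kappa}$).** Let $\kappa\ge2$ and $w=\kappa\ell-1$. The users are the $w$-subsets of $[2w]$. User $a$ knows message $b\ne a$ exactly when $\ell$ divides $|a\setminus b|$.

**Proposition 7.** *We have $\lambda_\ell(\mathcal J_{\ell,\kappa})\le\binom{2w}{\le\ell-1}$. For every prime $p\ne\ell$ and every $d\ge1$,*
$$\beta_{p,d}(\mathcal J_{\ell,\kappa})\ge\binom{2w}w\Big/\binom{2w}{\le d\kappa}.$$

*Proof.* Identify each set with its indicator vector.

*Upper bound.* Over $\mathbb F_\ell$, user $a$ can recover $x_a$ from $\sum_b(1-|a\setminus b|^{\ell-1})x_b$. As a function of $a$, this is a multilinear polynomial of degree at most $\ell-1$. Its coefficients are linear in the messages, and the server sends them.

*A matrix over $\mathbb F_p$.* Let $f(z)=\binom{z/\ell-1}{\kappa-1}$. Since $1/\ell$ is a $p$-adic integer, so is $f(z)$ for every integer $z$. Put $M_{ab}=f(|a\setminus b|)\bmod p$. Then $M_{aa}=\pm1$. Also $M_{ab}=0$ for $b\in A_a$, because $f$ vanishes at $\ell,2\ell,\dots,(\kappa-1)\ell$.

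By Newton's formula, $f(z)$ is a combination of the $\binom zj$, $j<\kappa$, with $p$-adic integer coefficients. The number $\binom{|a\setminus b|}j$ is an elementary symmetric polynomial in the coordinates of $a$ outside $b$. So, for fixed $b$, $M_{ab}$ is the reduction of an integer polynomial in $a$ of degree less than $\kappa$.

*Evaluating the encoder.* Let $\phi$ have degree at most $d$, length $r$ and signal $\sigma$. Take $D$ uniform and independent of $X$. For each user $a$, define a message tuple $X^a$ by
$$X^a_b=D_b+M_{ab}X_b,$$
and put $\Phi=(\phi(X^a))_a$.

Each $X^a$ is uniform, with $X^a_{A_a}=D_{A_a}$ and $X^a_a=D_a\pm X_a$. Therefore $H(X_a\mid\Phi,D)\le t-\sigma$ for all $a$. Summing over $a$ gives
$$\binom{2w}w\sigma\le I(X;\Phi\mid D)\le H(\Phi).\tag{10}$$

*Counting the values of $\Phi$.* Pull $\phi$ back to integer arguments $y$. Newton's formula expresses it as a combination, with coefficients in $G$, of products $\prod_\nu\binom{y_\nu}{j_\nu}$ with $\sum_\nu j_\nu\le d$.

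Fix $X$ and $D$, and substitute for the $y_\nu$ integer polynomials in $a$, of degree less than $\kappa$, that represent $X^a$. Each product becomes an integer-valued polynomial in $a$ of degree at most $d\kappa$. By Möbius inversion, it agrees on $\{0,1\}^{2w}$ with an integer combination of multilinear monomials of degree at most $d\kappa$.

Hence $\Phi$ is specified by $\binom{2w}{\le d\kappa}$ elements of $G$, and $H(\Phi)\le r\binom{2w}{\le d\kappa}$. Now apply (10) and Proposition 1. ∎

## VII. Conclusion

The equality of degree and characteristic in the code of [9] reflects a general threshold. For encoders of a fixed degree below $p$, the linear rate is bounded by a polynomial in their rate. At degree $p$, no function gives such a bound. With nonclassical encoders, this jump recurs exactly at the degrees $1+k(p-1)$. No fixed degree approaches the broadcast rate of all instances.

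Two questions remain open. For classical encoders, we located the first essential degree and showed that there are infinitely many, but we did not determine them all. The powers of $p$ are natural candidates. Also, our instances grow with the degree that they defeat. We do not know whether a single instance can have a broadcast rate that no finite degree approaches, in any characteristic.

## Appendix A. Proof of Proposition 1

By Fano's inequality, a code with error probability $\varepsilon$ has signal at least $t(1-\varepsilon-h_2(\varepsilon))$. So the infimum of $r/\sigma$ over unseeded encoders is at most $\beta_{p,d}$.

Conversely, use a seeded encoder $N$ times with independent seeds. Precode each message by an independent uniformly random affine map $\mathbb F_p^{t'}\to\mathbb F_p^{Nt}$. The $N$ inputs to the encoder are then independent and uniform. Each incorrect codeword of user $i$ is uniform and independent of these inputs and the seeds.

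If $t'/N$ tends to a limit below $\sigma$, joint typicality decoding therefore has vanishing error for every user. Fix precoders and seeds for which the total error is small. The resulting encoder has no larger degree, and it is classical if the original one is. Its rate can be made arbitrarily close to $r/\sigma$.

For $d=1$, each $\phi_\omega-\phi_\omega(0)$ is a homomorphism whose image is an $\mathbb F_p$-space of dimension at most $r$. Let $\boldsymbol H$ be the direct sum of these maps over all $N$ values of the seed. Then $\delta(\mathrm{col}\,\boldsymbol H^{\{i\}},\mathrm{col}\,\boldsymbol H^{B_i})$ is $N$ times the signal of user $i$.

For each $i$, keep $N\sigma$ columns that are independent modulo $\mathrm{col}\,\boldsymbol H^{B_i}$. Deleting the others only shrinks the interference, so (1) holds with rate at most $r/\sigma$. Thus $\lambda_p\le\beta_{p,1}$, and the reverse inequality is immediate. ∎

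## Appendix B. Proof of Lemma 1

We use two standard inequalities (see [22], [16]). For independent $A,B,C$,
$$H(A+B+C)-H(A+B)\le H(A+C)-H(A).\tag{11}$$
This is the data processing inequality $I(C;A+B+C)\le I(C;A+C)$.

If $C$ is independent of the possibly dependent pair $(A,B)$, then
$$H(A-B)\le H(A+C)+H(B+C)-H(C).\tag{12}$$
Indeed, each of $(A+C,B+C)$ and $(A,B)$ determines $A-B$, and together they determine $(A,B,C)$. Submodularity gives (12).

Let $S_a$ be a sum of $a$ fresh independent copies of $V$. Apply (12), conditionally on $W$, with $A=Z+U$, $B=V$ and $C=S_j$. This gives
$$\|U-V\|\le\|U+S_j\|+H(S_{j+1})-H(S_j).$$

By (11), $\|\cdot\|$ is subadditive on independent sums. So $\|U+S_j\|\le\|U\|+j\|V\|$.

Also by (11), the increments $H(S_{a+1})-H(S_a)$ are nonincreasing. Their sum over $a\in[j]$ is at most $\log|\Gamma|-H(V)$, so the last one is at most $(\log|\Gamma|-H(V))/j$. ∎

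## Appendix C. Proof of Lemma 2

Let $\mathbb F$ be the field and $\Lambda=\mathbb Z_q^3$. Implied constants depend only on $q$. Write $U\lesssim U'$ if $\delta(U,U')=O(\eta)$, and $U\approx U'$ if this holds in both directions. These relations are transitive and are preserved by sums and intersections. If $U\lesssim U'$ and the dimensions differ by $O(\eta)$, then $U\approx U'$. We use these rules a number of times bounded in terms of $q$.

### A. Sums of Summands

Any three subspaces satisfy
$$\delta(U',U+U'')\le\delta(U,U')+\delta(U',U'')-\delta(U,U''),\tag{13}$$
because $\delta(U,U'')+\delta(U',U+U'')=\delta(U+U',U'')\le\delta(U',U'')+\delta(U,U')$.

Put $W_E=(U_E+U_0)/U_0$ and $W_v=W_{\langle v\rangle}$. Apply (13) to the triples of indices $(0,E,E')$ with $E\subseteq E'$, and to the triples $(E,E+E',E')$ with $E,E'$ spanned by subsets of one basis. In both cases the right side is $O(\eta)$. Together with the hypothesis, this gives:

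- (a) $\dim W_E=w\cdot\mathrm{rank}\,E+O(\eta)$.
- (b) $W_E\lesssim W_{E'}$ whenever $E\subseteq E'$.
- (c) $W_{\langle v_1,\dots,v_a\rangle}\approx W_{v_1}+\dots+W_{v_a}$ whenever $v_1,\dots,v_a$ are part of a basis.

### B. Coordinates

Let $e_1,e_2,e_3$ be any basis of $\Lambda$, and put
$$Y=W_{e_3}\cap(W_{e_1}+W_{e_1+e_3})\cap(W_{e_2}+W_{e_2+e_3}).$$
By (b) and (c), $Y\approx W_{e_3}$.

For $j=1,2$, choose a linear map $\iota_j:Y\to W_{e_j}$ with $y+\iota_jy\in W_{e_j+e_3}$. Its kernel lies in $W_{e_3}\cap W_{e_j+e_3}$, which has dimension $O(\eta)$ by (a) and (c). So $\iota_jY\approx W_{e_j}$.

On $\mathbb F^3\otimes Y=Y^3$, define $\iota(y_1,y_2,y_3)=\iota_1y_1+\iota_2y_2+y_3$. Its domain and image both have dimension $3w+O(\eta)$, so its kernel has dimension $O(\eta)$. Hence every subspace $P\subseteq\mathbb F^3$ satisfies
$$\dim\iota(P\otimes Y)=w\dim P+O(\eta).\tag{14}$$

An integer combination $v$ of $e_1,e_2,e_3$ defines a vector both in $\Lambda$ and in $\mathbb F^3$. Call a primitive $v$ *good* if $W_v\approx\iota(v\otimes Y)$. By construction, $e_1,e_2,e_3,e_1+e_3$ and $e_2+e_3$ are good.

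Now suppose that a primitive $v$ lies in the integer span of each of two pairs of good vectors. Suppose also that each pair extends to a basis of $\mathbb Z^3$, and that the pairs span distinct planes $P,P'$ in $\mathbb F^3$. Then (b), (c) and (14) give
$$W_v\lesssim\iota(P\otimes Y)\cap\iota(P'\otimes Y)\approx\iota(v\otimes Y).$$
Comparing dimensions shows that $v$ is good.

### C. Repeated Addition

Put $a_j=e_1+je_2$ and $b_j=a_j+e_3$. We have
$$b_{j+1}\in\langle a_j,e_2+e_3\rangle\cap\langle e_1+e_3,e_2\rangle,\qquad a_{j+1}\in\langle b_{j+1},e_3\rangle\cap\langle e_1,e_2\rangle.$$
These pairs meet the conditions above over every field. By induction, $a_0,\dots,a_q$ are good.

If $\mathbb F$ has characteristic $p$, then $a_p=a_0$ in $\mathbb F^3$, and so $W_{a_p}\approx W_{a_0}$.

Otherwise, $a_q=a_0$ in $\Lambda$, so $\iota(a_q\otimes Y)\approx\iota(a_0\otimes Y)$. But $a_q$ and $a_0$ are independent in $\mathbb F^3$, so (14) forces $w=O(\eta)$. Then (a) again gives $W_{a_p}\approx W_{a_0}$.

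Using (c), we conclude that for every basis
$$W_{e_1+pe_2}\approx W_{e_1},\qquad W_{\langle e_1+pe_2,e_3\rangle}\approx W_{\langle e_1,e_3\rangle}.\tag{15}$$

### D. Removing the Quotient

Return to the standard basis. Put $U=U_{\langle e_1\rangle}$ and $U'=U_{\langle e_1+pe_2\rangle}$. The first relation in (15) gives $U'\lesssim U+U_0$.

The family $E\mapsto U_{E^\perp}$ also satisfies the hypothesis of the lemma, with $U_\Lambda$ in the role of $U_0$. Apply the second relation in (15) to this family, with the basis $e_2,-e_1,e_3$. This gives $U'\lesssim U+U_\Lambda$.

Finally, equality of dimensions gives $\delta(U_0+U_\Lambda,U)\ge\delta(U_0,U_\Lambda)$. Therefore
$$\delta\big((U+U_0)\cap(U+U_\Lambda),U\big)=\delta(U_0,U)+\delta(U_\Lambda,U)-\delta(U_0+U_\Lambda,U)\le w+2w-3w+3\eta.$$
Hence $U'\lesssim U$. ∎
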